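\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Particle Complexity of Smoothing Iterative Consensus-based Optimization: Global Optimality at Polynomial Cost by Over-relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many particles the smoothing iterative consensus-based optimization (SICBO) algorithm needs in dimension $d$. The answer is governed by the drift parameter $\gamma\in(0,2)$: up to a factor polynomial in $d/(2-\gamma)$, it is $\exp(\Theta((2-\gamma)^2d))$. First, we prove the lower bound for every objective, temperature, smoothing sequence and admissible noise level, when the minimizer lies away from the center of the initial law. In particular, the customary range $\gamma\le1$ requires exponentially many particles even for convex problems. Second, we prove the matching upper bound for problems that are solvable by Gaussian continuation. This class contains multimodal, nonseparable and non-Lipschitz objectives, and polynomial swarms begin to succeed on it when $2-\gamma$ falls to order $\sqrt{\log d/d}$. Third, for $\gamma$ still closer to $2$ and any admissible noise level, we show under a landscape condition that the unmodified algorithm finds an $\varepsilon$-global minimizer with probability $1-\delta$, at cost polynomial in $d$, $1/\varepsilon$ and $1/\delta$. Finally, we verify all hypotheses for sharp convex functions, a nonsmooth Rastrigin function and $\ell_p$ regression with outliers.
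\end{abstract}

\section{Introduction}

Many models in imaging and learning lead to the problem
\begin{equation}\label{problem}
f^*=f(x^*)=\min_{x\in\R^d}f(x),
\end{equation}
where $d$ is large and $f$ is continuous, but possibly neither convex nor Lipschitz. Consensus-based optimization (CBO) \cite{PTTM} attacks such problems with $N$ particles that are attracted to a weighted average of their positions. Carrillo et al.\ \cite{CJLZ} introduced coordinatewise noise to make the conditions on the parameters independent of $d$. Ha, Jin and Kim \cite{HJK20,HJK21} let all particles share the same noise, which made the finite system tractable. Their discrete scheme, with drift $\gamma$ and noise variance $\zeta^2$, converges to a consensus point $x_\infty$ whenever
\begin{equation}\label{par}
(1-\gamma)^2+\zeta^2<1 .
\end{equation}
Wei and Bian \cite{WB} combined this scheme with smoothing functions \cite{Chen}. The resulting SICBO algorithm accepts non-Lipschitz objectives.

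The optimality estimates in \cite{HJK20,HJK21,WB}, and the recent Hilbert space version \cite{HHK}, concern $\operatorname{ess\,inf}f(x_\infty)$ and require well-prepared initial data. They do not say how many particles make a run likely to succeed. More is known when the particles have independent noises. The global convergence theorems of \cite{FKR,BRV1} have rates in $N$, with constants that can be exponential in the inverse temperature and in $d$. The bound of \cite{BHW} is that of the best initial particle. For additively separable objectives, \cite{BRV2} obtains bounds that are exponential only in the size of the blocks. Variants with nonvanishing noise are analyzed in \cite{FHKM}, where the dimension again enters the particle estimates. None of these results gives matching upper and lower bounds in $d$.

This paper asks whether the dimension-free condition \eqref{par} leads to an algorithm that works in high dimension. Condition \eqref{par} does not distinguish $\gamma$ from $2-\gamma$. For instance, $\gamma=0.01$, the value used in the experiments of \cite{WB}, and $\gamma=1.99$ give the same rate of consensus. We show that the two ends of the interval behave very differently as optimizers.

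The reason is easiest to see without noise. In a fixed direction, the weighted average lies within about $\sqrt{2\log N}$ standard deviations of the center of the swarm. The center therefore travels at most about $\sqrt{2\log N}\sum_k\gamma|1-\gamma|^k$ in that direction. The sum equals $1$ for $\gamma\le1$, and $\gamma/(2-\gamma)$ for $\gamma>1$. A typical minimizer is at distance of order $\sqrt d$, which suggests that $\log N$ must be of order $(2-\gamma)^2d$. When $\gamma$ is close to $2$, each step nearly reflects the swarm through its weighted average, so the swarm can travel far before it contracts.

Our contributions are the following.
\begin{itemize}
\item We prove that the probability of making substantial progress toward a given point is at most $4N\e^{-c(2-\gamma)^2d}$ (Theorem~\ref{th-lower}). This holds in the whole region \eqref{par} and for every adapted choice of weights.
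\item We prove that this exponent is sharp up to a constant factor (Theorem~\ref{th-sharp}). The main step identifies the consensus point of the over-relaxed algorithm, with no landscape assumption, as the endpoint of a deterministic continuation flow (Theorem~\ref{th-flow}).
\item We give a high-probability global error estimate with polynomial cost, valid for every noise level allowed by \eqref{par} (Theorem~\ref{th-poly}). The initial swarm need not be concentrated near $x^*$.
\end{itemize}

Several ingredients have precedents. The product formula for differences of particles is from \cite{HJK21}. Reflection of a point set through its best point is the basic move of multidirectional search \cite{Tor}, and relaxation parameters in $(0,2)$ are classical for proximal methods \cite{EB}. The relation between CBO and gradient descent is studied in \cite{RKGF}. Gaussian gradient estimates are analyzed in \cite{NS}, and Gaussian continuation in \cite{MF,HLS,IWIT}; our landscape assumptions are in the spirit of the latter works. SICBO differs from these sampling methods in that it never draws new particles. It reuses one sample at every step, and its speed is tied to its contraction by the single parameter $\gamma$.

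Section~\ref{sec2} collects the tools and Section~\ref{sec3} recalls the algorithm. Section~\ref{sec4} gives a consensus estimate that is uniform in the parameters. The main theorems are proved in Section~\ref{sec5} and applied in Section~\ref{sec6}. Section~\ref{sec7} concludes.

\section{Notations and preliminaries}\label{sec2}

\textbf{Notations}: The Euclidean norm is $\|\cdot\|$, and $|x|_d=\|x\|/\sqrt d$, so that $\|x\|_1/d\le|x|_d\le\|x\|_\infty$. We write $\odot$ for the coordinatewise product, $\one=(1,\dots,1)$, and $|D|=(|D_1|,\dots,|D_d|)$ for $D\in\R^d$. The letter $Z$ denotes a standard Gaussian vector or scalar. For continuous $F$ of polynomial growth and $\sigma\in[0,\infty)^d$, put
\[
F_\sigma(x)=\E F(x+\sigma\odot Z).
\]
For a scalar $s$, $F_s$ means $F_{s\one}$. If $D$ has nonzero entries, differentiation of the Gaussian density gives
\begin{equation}\label{stein}
\E[Z\,F(x+D\odot Z)]=D\odot\nabla F_{|D|}(x).
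\end{equation}

Besides the inequalities of Hoeffding, Bernstein and Doob, we use two standard facts.

\begin{proposition}\label{prop}
Let $\phi:\R^d\to\R$ be $a$-Lipschitz.
\begin{itemize}
\item[\rm(i)] {\rm\cite{BLM}} $\E\,\e^{t(\phi(Z)-\E\phi(Z))}\le\e^{t^2a^2/2}$ for all $t\in\R$.
\item[\rm(ii)] {\rm\cite{BL}} If $\pi$ has density proportional to $\e^{-V}$ and $V(z)-c\|z\|^2/2$ is convex for some $c>0$, then $\operatorname{Var}_\pi\phi\le a^2/c$.
\end{itemize}
\end{proposition}

The next lemma allows one sample to be used at points that depend on it.

\begin{lemma}\label{lem-ulln}
Let $\xi,\xi^1,\dots,\xi^N$ be i.i.d., let $\Theta\subset\R^n$ lie in a ball of radius $r$, and let $p\in(0,1]$. Suppose that the real measurable functions $\phi_t$, $t\in\Theta$, satisfy $|\phi_t|\le W$ and $|\phi_t-\phi_{t'}|\le W(\|t-t'\|/r)^p$. Then, with an absolute constant $C$,
\[
\E\sup_{t\in\Theta}\Big|\frac1N\sum_{i=1}^N\phi_t(\xi^i)-\E\phi_t(\xi)\Big|\le C\sqrt{\frac{n}{pN}}\;\|W(\xi)\|_{L^2}.
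\]
\end{lemma}
\begin{proof}
The bracketing maximal inequality \cite[Corollary 19.35]{vdV} bounds the left side by
\[
CN^{-1/2}\int_0^{\|W\|_{L^2}}\sqrt{1+\log N_{[\,]}(v)}\,\mathrm dv,
\]
where $N_{[\,]}(v)$ is the number of brackets of $L^2$ width $v$ needed to cover the class. For $u\le1$, the set $\Theta$ has an $ru^{1/p}$-net with at most $(3u^{-1/p})^n$ points. The brackets $[\phi_t-uW,\phi_t+uW]$ at these points cover the class and have width $2u\|W\|_{L^2}$. Integration gives the claim.
\end{proof}

\section{Smoothing iterative CBO algorithm}\label{sec3}

Let $\tilde f(\cdot,\mu)$ be a smoothing function of $f$, that is, a continuously differentiable approximation that tends to $f$ as $\mu\downarrow0$. The properties we need are stated with each theorem.

\medskip
\noindent\textbf{Algorithm 1} (SICBO \cite{WB}). Choose $x^{1,0},\dots,x^{N,0}\in\R^d$, parameters $\beta,\gamma>0$ and $\zeta\ge0$, and a positive sequence $\mu_k\to0$. For $k=0,1,\dots$, do the following.
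\begin{itemize}
\item[]\textbf{Step 1.} Form $\bar x^{\star,k}=\sum_iw_i^kx^{i,k}$, where $w_i^k\propto\e^{-\beta\tilde f(x^{i,k},\mu_k)}$ and $\sum_iw_i^k=1$.
\item[]\textbf{Step 2.} Draw one vector $\eta^k\sim\mathcal N(0,\zeta^2I_d)$, independent of the past.
\item[]\textbf{Step 3.} Set $x^{i,k+1}=x^{i,k}-(\gamma\one+\eta^k)\odot(x^{i,k}-\bar x^{\star,k})$ for every $i$.
\end{itemize}

The choice $\tilde f=f$ gives the scheme of \cite{HJK21}. We also allow $\beta=\infty$, which puts all the weight on the best particle of smallest index. Condition \eqref{par} is always assumed, and we write
\[
\xi^i=x^{i,0},\qquad \theta=2-\gamma,\qquad \lambda=\gamma\theta=1-(1-\gamma)^2,\qquad \rho=1-\lambda/48 .
\]
Thus \eqref{par} reads $\zeta^2<\lambda$. Coordinates are chosen so that the initial law has center $0$ and unit scale. Except in Lemma~\ref{lem-cons} and Theorem~\ref{th-lower}, the $\xi^i$ are i.i.d.\ with law $\mathcal N(0,I_d)$.

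\begin{remark}
Let $\mathcal F_k$ be generated by the initial points and $\eta^0,\dots,\eta^{k-1}$. An \emph{adapted rule} is any sequence of $\mathcal F_k$-measurable probability vectors $w^k$ used in Step~1. This notion covers all objectives, all smoothing sequences and all adaptive temperature schedules.
\end{remark}

\section{Global consensus}\label{sec4}

The mean square rate $(1-\gamma)^2+\zeta^2$ of \cite{HJK21,WB} degenerates at the boundary of \eqref{par}. A moment of order $3/2$ gives a rate that is uniform in $\zeta$. Define
\[
D_l^k=\prod_{n<k}(1-\gamma-\eta^n_l),\qquad H_l=\sup_{k\ge0}\rho^{-k}|D_l^k|,\qquad u^k=\sum_iw_i^k\xi^i .
\]

\begin{lemma}\label{lem-cons}
For every adapted rule, $x^{i,k}=m^k+D^k\odot\xi^i$ and $\bar x^{\star,k}=m^k+D^k\odot u^k$, where $m^0=0$ and
\begin{equation}\label{rec}
m^{k+1}-m^k=(\gamma\one+\eta^k)\odot D^k\odot u^k=(D^k-D^{k+1})\odot u^k .
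\end{equation}
The variables $H_l$ are i.i.d., independent of the initial points, and satisfy
\begin{equation}\label{tail}
\Pp(H_l>t)\le t^{-3/2},\qquad t\ge1 .
\end{equation}
Consequently, all particles converge almost surely to $x_\infty=\lim_km^k$.
\end{lemma}
\begin{proof}
The identities follow from Step~3 by induction. Let $A=1-\gamma-\eta^0_1$. If $\zeta>0$, the density of $|A|$ is at most $M=2/(\zeta\sqrt{2\pi})$. Among densities bounded by $M$, the uniform one has the least variance, $1/(12M^2)$. Hence $\operatorname{Var}|A|\ge\zeta^2/8$, which is also true for $\zeta=0$. It follows that
\[
(\E|A|)^2\le1-\lambda+\tfrac78\zeta^2\le1-\lambda/8 .
\]
Since $\E A^2\le1$, the Cauchy--Schwarz inequality gives
\[
\E|A|^{3/2}\le(\E|A|)^{1/2}\le(1-\lambda/8)^{1/4}\le\rho^{3/2}.
\]
So $(\rho^{-k}|D_l^k|)^{3/2}$ is a nonnegative supermartingale starting at $1$, and the maximal inequality yields \eqref{tail}. Finally, $\|u^k\|\le\max_i\|\xi^i\|$, so the increments in \eqref{rec} are summable.
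\end{proof}

\section{Convergence analysis and error estimation}\label{sec5}

\subsection{A lower bound for every objective}

The first theorem says that, unless $N$ is large, no particle ever gets appreciably closer to a given point than the center of the initial law already is.

\begin{theorem}\label{th-lower}
For $R\ge1$ and $\varepsilon\in(0,1)$, there is $c=c(R,\varepsilon)>0$ with the following property. Suppose that each $\xi^i$ has independent coordinates with $\E\,\e^{t\xi^i_l}\le\e^{t^2/2}$ for all $t$. Then for all $(\gamma,\zeta)$ satisfying \eqref{par}, every adapted rule and every $z\in[-R,R]^d$,
\[
\Pp\Big(\inf_{i,k}\|x^{i,k}-z\|_1<\|z\|_1-\varepsilon d\Big)\le4N\e^{-c(2-\gamma)^2d}.
\]
\end{theorem}
\begin{proof}
Change the rule as follows: as soon as some particle satisfies the strict inequality, give all the weight to the first such particle forever. The new rule is adapted, and the chosen particle never moves again, so its position is $x_\infty$. It therefore suffices to bound $\Pp(\|x_\infty-z\|_1<\|z\|_1-\varepsilon d)$ for an arbitrary adapted rule.

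Fix $b=b(R,\varepsilon)$ so large that $\alpha=2b^{-3/2}$ satisfies
\begin{equation}\label{choice}
R\alpha\le\frac\varepsilon3,\qquad \alpha\log\frac{\e}{\alpha}\le\frac{\varepsilon^2}{8640\sqrt b}.
\end{equation}
Put $v_l=\operatorname{sign}z_l$, $G=\{l:H_l\le b\}$ and $h_l=\min(H_l,b)$. Let $\hat D_l^k=D_l^k$ if $|D_l^k|\le b\rho^k$, and $\hat D_l^k=0$ otherwise. Then $\hat D^k$ is $\mathcal F_k$-measurable, $|\hat D^k_l|\le h_l\rho^k$, and $\hat D_l^k=D_l^k$ for $l\in G$. By \eqref{rec},
\[
\sum_{l\in G}v_lx_{\infty,l}=I+M_G,
\]
where, for $S\subset\{1,\dots,d\}$,
\[
I=\gamma\sum_k\sum_{l\in G}v_lD_l^ku_l^k,\qquad M_S=\sum_k\sum_{l\in S}v_l\hat D_l^ku_l^k\eta_l^k .
\]
Therefore
\begin{equation}\label{test}
\|x_\infty-z\|_1\ge\sum_{l\in G}v_l(z_l-x_{\infty,l})\ge\|z\|_1-R|G^c|-I-M_G .
\end{equation}
We show that each of the three subtracted terms is at most $\varepsilon d/3$ outside a small event.

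\emph{The discarded coordinates.} By \eqref{tail} and Hoeffding's inequality, $\Pp(|G^c|>\alpha d)\le\e^{-2d/b^3}$.

\emph{The drift.} Let $Y_{k,i}=\rho^{-k}\sum_{l\in G}v_lD_l^k\xi_l^i$. Conditioning on the entire noise gives $\E\,\e^{tY_{k,i}}\le\e^{t^2b^2d/2}$. Since $u^k$ is a convex combination of the $\xi^i$ and $\gamma/(1-\rho)=48/\theta$,
\[
I\le\frac{48}{\theta}\,Y,\qquad Y=\sum_k(1-\rho)\rho^k\max_iY_{k,i}.
\]
The coefficients $(1-\rho)\rho^k$ sum to one. Jensen's inequality thus gives $\E\,\e^{tY}\le N\e^{t^2b^2d/2}$ for $t>0$, and
\[
\Pp(I>\varepsilon d/3)\le N\exp\Big(-\frac{\varepsilon^2\theta^2d}{2(144b)^2}\Big).
\]

\emph{The noise.} Let $V=\max_i\sum_lh_l^2(\xi_l^i)^2$. From \eqref{tail}, $\E h_l^2\le4\sqrt b$. For fixed $i$, the summands are independent, have mean at most $4\sqrt b$, and are subexponential with constants depending only on $b$. Bernstein's inequality gives $\Pp(V>5\sqrt b\,d)\le N\e^{-c(b)d}$.

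For deterministic $S$, the series $M_S$ is a martingale limit with conditionally Gaussian increments. Convexity gives $\sum_lh_l^2(u_l^k)^2\le V$, so the conditional variances sum to at most $\zeta^2V\sum_k\rho^{2k}\le48V$. The exponential martingale then yields
\[
\Pp\big(M_S>\varepsilon d/3,\ V\le5\sqrt b\,d\big)\le\exp\Big(-\frac{\varepsilon^2d}{4320\sqrt b}\Big).
\]
The set $G$ depends on the future noise, so we take a union bound over all $S$ with $|S^c|\le\alpha d$. There are at most $(\e/\alpha)^{\alpha d}$ such sets. By \eqref{choice}, the union has probability at most $\exp(-\varepsilon^2d/(8640\sqrt b))$.

Adding the four probabilities, and using $\theta<2$ and \eqref{test}, proves the theorem.
\end{proof}

\begin{remark}
The hypothesis covers the Gaussian law and the uniform law on $[-\sqrt3,\sqrt3]^d$. The bound is linear in $N$, so it also applies to independent restarts, with $N$ the total number of particles. It gives no information when $z=0$. Thus benchmarks whose minimizer is the center of the initial box can hide the obstruction.
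\end{remark}

\subsection{Convergence analysis and the sharp number of particles}

We now consider a family of problems \eqref{problem} indexed by $d$. We require the smoothing constants to be independent of $d$ when distances are measured by $|\cdot|_d$. In that norm the initial swarm has radius of order one.

\begin{assumption}\label{ass-smooth}
There are $\kappa>0$, $q\in[0,1)$ and numbers $L_\mu\ge1$, all independent of $d$, such that for $\mu\in(0,1]$ the function $F=\tilde f(\cdot,\mu)$ satisfies, on all of $\R^d$,
\[
|F-f|\le\kappa\mu^{1-q},\qquad \|\nabla F\|\le\frac{L_\mu}{\sqrt d},\qquad \|\nabla F(x)-\nabla F(x')\|\le\frac{L_\mu}{d}\|x-x'\| .
\]
\end{assumption}

In particular, $f$ has a modulus of continuity that is independent of $d$:
\begin{equation}\label{modulus}
|f(x)-f(x')|\le\inf_{0<\mu\le1}\big(2\kappa\mu^{1-q}+L_\mu|x-x'|_d\big).
\end{equation}
For $F=\tilde f(\cdot,\mu)$ and $B\ge1$, define the \emph{continuation flow} by
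\begin{equation}\label{flow}
y'(t)=-Bd\,\nabla F_{\sqrt{1-t}}\,(y(t)),\qquad y(0)=0,\qquad 0\le t\le1 .
\end{equation}
This is gradient descent on a Gaussian convolution of $F$ whose variance decreases to zero.

\begin{theorem}\label{th-flow}
Let Assumption~\ref{ass-smooth} hold, fix $\mu\in(0,1]$ and $B\ge1$, and put $L=L_\mu$. There is $C=C(B,L)$ such that the following holds for $\delta\in(0,1)$ and $0<\theta\le1/(2BL)$. Run Algorithm~1 with
\[
\gamma=2-\theta,\qquad\zeta=0,\qquad\beta=B\theta d,\qquad N\ge C\Big(\frac d{\theta\delta}\Big)^6\e^{C\theta^2d},
\]
and with $\mu_k=\mu$ for $k<K:=\lceil\theta^{-1}\log N\rceil$. Then $|x_\infty-y(1)|_d\le C\sqrt\theta$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Below, $C'$ denotes constants depending only on $B$ and $L$. Here $D^k=(-1)^ks_k\one$ with $s_k=(1-\theta)^k$. Put $t_k=1-s_k^2$ and $\tau_k=t_{k+1}-t_k=\gamma\theta s_k^2$. Then $\tau_k\le2\theta$ and $\sum_k\tau_k=1$.

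\emph{Step 1: the recursion for infinitely many particles is stable.} Let $\pi=\pi_{k,m}$ have density proportional to $\exp(-\|z\|^2/2-\beta F(m+s_kz))$, and define
\[
\Psi_k(m)=m+\gamma s_k\E_\pi[z],\qquad \bar m^{k+1}=\Psi_k(\bar m^k),\qquad\bar m^0=0 .
\]
The potential of $\pi$ is strongly convex with constant $1-BL\theta s_k^2\ge1/2$. Substituting $x=m+s_kz$ and differentiating in $m$ gives
\[
\nabla\Psi_k=(1-\gamma)I_d+\gamma\operatorname{Cov}_\pi(z).
\]
By Proposition~\ref{prop}(ii), $0\preceq\operatorname{Cov}_\pi(z)\preceq(1+2BL\theta s_k^2)I_d$. Since $1-\gamma>-1$, we obtain
\begin{equation}\label{lip}
\operatorname{Lip}\Psi_k\le1+2BL\tau_k,\qquad\prod_k(1+2BL\tau_k)\le\e^{2BL}.
\end{equation}

\emph{Step 2: it follows the flow.} Integration by parts gives $\E_\pi[z]=-\beta s_k\E_\pi\nabla F(m+s_kz)$. For $r\in[0,1]$, let $\pi_r$ be defined like $\pi$, with $r\beta$ in place of $\beta$. For a unit vector $v$, Proposition~\ref{prop}(ii) and the Cauchy--Schwarz inequality give
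\[
\Big|\frac{\mathrm d}{\mathrm dr}\E_{\pi_r}\langle v,\nabla F\rangle\Big|=\beta\,\big|\operatorname{Cov}_{\pi_r}(\langle v,\nabla F\rangle,F)\big|\le2\beta\,\frac Ld\,\frac L{\sqrt d}=\frac{2BL^2\theta}{\sqrt d},
\]
where $F$ and $\nabla F$ are evaluated at $m+s_kz$. Integrating over $r$ yields
\begin{equation}\label{euler}
\big|\Psi_k(m)-m+\tau_kBd\,\nabla F_{s_k}(m)\big|_d\le2B^2L^2\theta\tau_k .
\end{equation}
In the norm $|\cdot|_d$, the field $Bd\,\nabla F_s(x)$ is bounded by $BL$ and is $BL$-Lipschitz in each of $x$ and $s$. Also, $|\sqrt{1-t}-s_k|\le\sqrt{2\theta}$ on $[t_k,t_{k+1}]$. Comparing \eqref{euler} with \eqref{flow}, we find
\[
|\bar m^{k+1}-y(t_{k+1})|_d\le(1+BL\tau_k)|\bar m^k-y(t_k)|_d+C'\tau_k\sqrt\theta .
\]
Hence $|\bar m^k-y(t_k)|_d\le C'\sqrt\theta$ for all $k$.

\emph{Step 3: the finite sample.} We compare the empirical and exact weighted averages only in the unit ball around the deterministic point $\bar m^k$. This localization is what gives the exponent $\theta^2d$.

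The function $\beta F$ is $a$-Lipschitz, where $a=BL\theta\sqrt d$. Fix $k<K$. For $\|m-\bar m^k\|\le1$, put
\[
W_m(\xi)=\frac{\e^{-\beta F(m+D^k\odot\xi)}}{\E\,\e^{-\beta F(\bar m^k+D^k\odot Z)}} .
\]
On this ball,
\[
\e^{-a}W_{\bar m^k}\le W_m\le\e^aW_{\bar m^k},\qquad |W_m-W_{m'}|\le\e^{2a}W_{\bar m^k}\|m-m'\| .
\]
Proposition~\ref{prop}(i) for the numerator and Jensen's inequality for the denominator give $\E W_{\bar m^k}(Z)^4\le\e^{8a^2}$. Define
\[
\Delta_k=\sup_{\|m-\bar m^k\|\le1}\Big(\Big|\frac1N\sum_iW_m(\xi^i)-\E W_m(Z)\Big|+\Big\|\frac1N\sum_i\xi^iW_m(\xi^i)-\E[ZW_m(Z)]\Big\|\Big).
\]
Lemma~\ref{lem-ulln}, applied to each of the $d+1$ components, gives
\[
\E\Delta_k\le C'd^{3/2}N^{-1/2}\e^{2a+2a^2}.
\]
Let $\Xi=1+\max_i\|\xi^i\|$. Bounding the maximum by the sum of sixth powers gives $\E\Xi\le C'\sqrt d\,N^{1/6}$.

Suppose that $\|m^k-\bar m^k\|\le1$. Write $u^k=\hat n/\hat z$, where $\hat n$ and $\hat z$ are the empirical means of $\xi W_{m^k}(\xi)$ and $W_{m^k}(\xi)$. Let $n_0$ and $z_0$ be the corresponding Gaussian integrals. Then
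\[
u^k-\frac{n_0}{z_0}=\frac{(\hat n-n_0)-u^k(\hat z-z_0)}{z_0},\qquad z_0\ge\e^{-a},\qquad \|u^k\|\le\Xi .
\]
By the symmetry of $Z$, $\Psi_k(m^k)=m^k+\gamma D^k\odot n_0/z_0$. So \eqref{rec} gives
\begin{equation}\label{onestep}
\|m^{k+1}-\Psi_k(m^k)\|\le2s_k\e^a\,\Xi\,\Delta_k .
\end{equation}

Apply Markov's inequality to $\Xi$ and to $\sum_{k<K}s_k\Delta_k$, and use $\sum_ks_k=1/\theta$. If $C$ is large enough, then with probability at least $1-\delta$ we have both
\[
2\e^{2BL+a}\,\Xi\sum_{k<K}s_k\Delta_k\le\frac{C'd^2\e^{3a+2a^2}}{\delta^2\theta N^{1/3}}\le\theta
\qquad\text{and}\qquad\frac{2\Xi}{\theta N}\le\theta .
\]
On this event, \eqref{lip}, \eqref{onestep} and induction give $\|m^k-\bar m^k\|\le\theta\le1$ for all $k\le K$.

Finally, $s_K\le1/N$. Whatever the later weights are, \eqref{rec} gives $\|x_\infty-m^K\|\le2\Xi/(\theta N)\le\theta$. Also, $|y(1)-y(t_K)|_d\le BLs_K^2\le BL\theta$. Together with Step~2, this proves the theorem.
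\end{proof}

Theorem~\ref{th-flow} reduces global optimality to a deterministic property of $f$, which is part (i) of the next assumption. Part (ii) excludes problems that are already solved at the center of the initial law.

\begin{assumption}\label{ass-cont}
The following hold with all constants independent of $d$.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, there are $\mu\in(0,1]$ and $B\ge1$ such that the flow \eqref{flow} satisfies $f(y(1))\le f^*+\varepsilon$.
\item[(ii)] There are $R\ge1$ and $\varepsilon_0>0$ such that $\|x^*\|_\infty\le R$, $\|x^*\|_1\ge d/R$, and $f(x)\ge f^*+\varepsilon_0$ whenever $\|x-x^*\|_1\ge\|x^*\|_1/2$.
\end{itemize}
\end{assumption}

Let $N_d(\gamma,\varepsilon)$ be the least $N$ for which some $\beta\in(0,\infty]$, some $\zeta$ satisfying \eqref{par} and some sequence $\{\mu_k\}$ give $\Pp(f(x_\infty)\le f^*+\varepsilon)\ge1/2$. The following is our main result.

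\begin{theorem}\label{th-sharp}
Let Assumptions~\ref{ass-smooth} and~\ref{ass-cont} hold, and let $0<\varepsilon<\varepsilon_0$. There are $c,C>0$ such that, for all $d$ and all $\gamma\in(0,2)$,
\[
\frac18\,\e^{c(2-\gamma)^2d}\ \le\ N_d(\gamma,\varepsilon)\ \le\ C\Big(\frac d{2-\gamma}\Big)^6\e^{C(2-\gamma)^2d}.
\]
In particular, for a sequence $\gamma_d\le2-1/d$, the number $N_d(\gamma_d,\varepsilon)$ is bounded by a polynomial in $d$ if and only if $2-\gamma_d=O(\sqrt{\log d/d})$.
\end{theorem}
\begin{proof}
If $f(x_\infty)\le f^*+\varepsilon$, then
\[
\|x_\infty-x^*\|_1<\|x^*\|_1/2\le\|x^*\|_1-d/(2R).
\]
Theorem~\ref{th-lower} with $z=x^*$ gives $1/2\le4N\e^{-c\theta^2d}$, which is the lower bound.

For the upper bound, use \eqref{modulus} to choose $r>0$, independent of $d$, such that $|x-x'|_d\le r$ implies $|f(x)-f(x')|\le\varepsilon/2$. Take $\mu$ and $B$ from Assumption~\ref{ass-cont}(i) for the accuracy $\varepsilon/2$. Theorem~\ref{th-flow} with $\delta=1/2$ then proves the claim for all $\theta\le\theta_0$, where $\theta_0>0$ is independent of $d$.

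For $\theta>\theta_0$, it suffices to show $N_d\le\e^{C'd}$. This follows from the best-particle argument of \cite{BHW}. Take $\beta=\infty$, $\zeta=0$ and $\sum_k\kappa\mu_k^{1-q}\le\varepsilon/4$. The particle carrying the weight does not move, so
\[
\min_if(x^{i,k+1})\le\min_if(x^{i,k})+2\kappa\mu_k^{1-q}.
\]
Hence $f(x_\infty)\le\min_if(\xi^i)+\varepsilon/2$. Moreover, $\Pp(\|\xi^i-x^*\|_\infty\le r)\ge p_0^d$ for some $p_0=p_0(r,R)>0$. So $\lceil p_0^{-d}\rceil$ particles succeed with probability at least $1-1/\e$.
\end{proof}

\subsection{Error estimate}

The constants in Theorem~\ref{th-sharp} may grow quickly as $\varepsilon\to0$, and its upper bound is attained without noise. We now prove an estimate that is polynomial in all the data and holds for every admissible $\zeta$. Noise gives the coordinates of the swarm different scales, so the landscape condition involves $f_\sigma$ for vectors $\sigma$.

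\begin{assumption}\label{ass-bar}
There are $p\in(0,1]$, $\nu\ge1$ and $Q\ge\max(d,2)$ such that the following hold, where $[\sigma]=Q\max_l\max(\sigma_l,1/\sigma_l)$.
\begin{itemize}
\item[(i)] For all $x,x'\in\R^d$,
\[
|f(x)-f(x')|\le Q(1+\|x\|+\|x'\|)^\nu\|x-x'\|^p,\qquad\|x\|\le\big(Q(1+f(x)-f^*)\big)^\nu .
\]
\item[(ii)] There is a function $\ell:(0,\infty)^d\to\R$, with local Lipschitz constant at most $[\sigma]^\nu$ at $\sigma$, such that $f_\one(0)\le\ell(\one)$, $\ \ell(\sigma)\le f^*+Q(1+\|\sigma\|)^\nu\|\sigma\|^p$, and
\[
\ell(\sigma)-[\sigma]^{-\nu}\le f_\sigma(x)\le\ell(\sigma)\quad\Longrightarrow\quad\|\nabla f_\sigma(x)\|\ge[\sigma]^{-\nu}.
\]
\end{itemize}
\end{assumption}

Part (ii) asks for one thin band of noncritical values at each scale. Local minima above and below the band are unrestricted. The assumption remains true when $Q$ or $\nu$ is increased.

If $f_\sigma(x)\le f^*+V$ with $V>0$, then the events $f(x+\sigma\odot Z)\le f^*+3V$ and $\|\sigma\odot Z\|\le2\|\sigma\|$ have probabilities at least $2/3$ and $3/4$. They intersect, so (i) gives
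\begin{equation}\label{coercive}
f_\sigma(x)\le f^*+V\quad\Longrightarrow\quad\|x\|\le(Q(1+3V))^\nu+2\|\sigma\| .
\end{equation}

\begin{theorem}\label{th-poly}
Let Assumption~\ref{ass-bar} hold. There is $C_*=C_*(p,\nu)$ with the following property. Let $\varepsilon,\delta\in(0,1)$, and run Algorithm~1 with
\[
0<\beta\le(\varepsilon\delta/Q)^{C_*},\qquad\gamma=2-\beta^{5/2},\qquad N\ge\beta^{-4},\qquad\sup_{x,k}|\tilde f(x,\mu_k)-f(x)|\le\beta,
\]
and with any $\zeta$ satisfying \eqref{par}. Then, with probability at least $1-\delta$,
\[
f(\bar x^{\star,k})\le f^*+\varepsilon\quad\text{for all }k\ge\beta^{-3},\qquad\text{and}\qquad f(x_\infty)\le f^*+\varepsilon .
\]
\end{theorem}
\begin{proof}
Subtract a constant so that $f^*=0$, and put $P=10Q/(\varepsilon\delta)$. The symbols $C,C_0,C_1$ denote constants depending only on $p$ and $\nu$, and $C$ may change from line to line. We choose $C_*$ last, so that $\beta$ is smaller than each required power of $1/P$. We will discard five events, each of probability at most $\delta/10$.

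Recall that $\theta=\beta^{5/2}$, $\zeta^2<2\theta$ and $\rho\le1-\theta/48$. With $r^k=\eta^k-\theta\one$, we have $D^{k+1}=-(\one+r^k)\odot D^k$. Put $J_k=f_{|D^k|}(m^k)$ and $K_2=\lceil\beta^{-11/4}\rceil$.

\emph{Step 1: the scales of the swarm.} After discarding three events, we may assume that for every $l$,
\begin{equation}\label{good}
H_l\le P,\qquad|\eta^k_l|\le\beta^{9/8}\ \ (k<K_2),\qquad|D_l^k|\ge P^{-1}(1+7\theta)^{-k}\ \ (k\le K_2).
\end{equation}
The first condition fails with probability at most $dP^{-3/2}$, by \eqref{tail}. The second fails with probability at most $2dK_2\exp(-\beta^{-1/4}/4)$. For the third, note that $1-r+2r^2$ is positive and dominates $(1+r)^{-1}$ for $r\ge-1/2$. Hence
\[
\E\big[(1+r_l^k)^{-1};\,|\eta_l^k|\le\beta^{9/8}\big]\le1+\theta+2(\theta^2+\zeta^2)\le1+7\theta .
\]
The product of the first $k$ truncated factors, divided by $(1+7\theta)^k$, is thus a nonnegative supermartingale. The maximal inequality shows that the third condition costs at most a further $d/P$. In particular, $\|D^k\|\le P^2\rho^k$ for all $k$.

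By \eqref{coercive}, there is $R_0\le P^C$ such that
\begin{equation}\label{confine}
\|D\|\le P^2,\quad f_{|D|}(m)\le\max\{\ell(|D|),1\}\quad\Longrightarrow\quad\|m\|\le R_0-1 .
\end{equation}
Let $\mathcal R=\{(m,D):\|m\|\le R_0,\ \|D\|\le P^2\}$.

\emph{Step 2: the weighted average.} Put $g(m,D)=\E[Zf(m+D\odot Z)]$. On $\mathcal R$, we have $0\le f(m+D\odot\xi)\le P^C(1+\|\xi\|)^{\nu+1}$. The functions $\xi_lf(m+D\odot\xi)$ satisfy the hypotheses of Lemma~\ref{lem-ulln} with $n=2d$ and $W=P^C(1+\|\xi\|)^{\nu+2}$. By Markov's inequality and $N^{-1/2}\le\beta^2$, we may discard a fourth event and assume that
\begin{gather*}
\Big\|\frac1N\sum_i\xi^i\Big\|+\sup_{\mathcal R}\Big\|\frac1N\sum_i\xi^if(m+D\odot\xi^i)-g(m,D)\Big\|\le P^C\beta^2,\\
\frac1N\sum_i(1+\|\xi^i\|)^{2\nu+3}\le P^C .
\end{gather*}
Suppose that $(m^k,D^k)\in\mathcal R$. Since $|\e^{-t}-1+t|\le t^2$ for $t\ge-1$,
\[
\big|\e^{-\beta\tilde f(x^{i,k},\mu_k)}-1+\beta f(x^{i,k})\big|\le P^C\beta^2(1+\|\xi^i\|)^{2\nu+2}.
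\]
Insert this into the numerator and the denominator of $u^k$. With $g^k=g(m^k,D^k)$, we get
\begin{equation}\label{linear}
u^k=-\beta g^k+e^k,\qquad\|e^k\|\le P^C\beta^2,\qquad\|u^k\|\le P^C\beta\le1/3 .
\end{equation}

\emph{Step 3: one iteration.} For $\|v\|\le1$ and $\|r\|_\infty\le1/2$, define
\[
\Phi_k(v,r)=\E_Z\,f\big(m^k+D^k\odot(v+(\one+r)\odot Z)\big)-f(m^k).
\]
This is the integral of $f(m^k+D^k\odot z)-f(m^k)$ against a Gaussian density with mean $v$ and standard deviations $1+r_l$. Each partial derivative of that density of order at most two is the density times a polynomial of degree at most four in the standardized variables, with bounded coefficients. So Assumption~\ref{ass-bar}(i) provides $C_0$ such that, when $(m^k,D^k)\in\mathcal R$,
\[
|\Phi_k|,\ \|\nabla\Phi_k\|,\ \|\nabla^2\Phi_k\|\ \le\ \Lambda_k:=P^{C_0}\rho^{pk}.
\]
We enlarge $C_0$ so that also $\ell(|D^k|)\le\Lambda_k$.

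We have $\nabla_v\Phi_k(0,0)=g^k$, and $b^k:=\nabla_r\Phi_k(0,0)$ is $\mathcal F_k$-measurable. Moreover,
\[
J_{k+1}-J_k=\Phi_k(v^k,r^k)-\Phi_k(0,0),\qquad v^k=(\gamma\one+\eta^k)\odot u^k .
\]
For $k<K_2$, the numbers $\gamma+\eta_l^k$ lie in $[1,3]$. By \eqref{linear} and $72\Lambda_k\beta\le1$,
\begin{align*}
\langle g^k,v^k\rangle+\Lambda_k\|v^k\|^2&\le-\beta\|g^k\|^2+3\|g^k\|\|e^k\|+18\Lambda_k(\beta^2\|g^k\|^2+\|e^k\|^2)\\
&\le-\tfrac\beta2\|g^k\|^2+10\|e^k\|^2/\beta .
\end{align*}
Taylor's formula therefore gives, for $k<K_2$ and $(m^k,D^k)\in\mathcal R$,
\begin{equation}\label{descent}
J_{k+1}-J_k\le-\tfrac\beta2\|g^k\|^2+P^C\beta^3+\langle b^k,r^k\rangle+\Lambda_k\|r^k\|^2 .
\end{equation}

\emph{Step 4: the noise at small scales.} Let $K_1$ be the first $k$ with $\Lambda_k\le P^{-C_1}$, where $C_1\ge1$ is chosen below. Let $\hat b^k=b^k$ if $\|b^k\|\le\Lambda_k$, and $\hat b^k=0$ otherwise. Define
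\[
S=\sup_{n\ge K_1}\Big|\sum_{k=K_1}^n\langle\hat b^k,\eta^k\rangle\Big|+\sum_{k\ge K_1}\Lambda_k\big(\sqrt d\,\theta+\|r^k\|^2\big).
\]
We have $\sum_{k\ge K_1}\Lambda_k\le48\Lambda_{K_1}/(p\theta)$ and $\E\|r^k\|^2\le3d\theta$. Doob's $L^2$ inequality then gives $\E S\le Cd\Lambda_{K_1}$. Fix $C_1$ so that $\E S\le P^{-2}$, and discard the fifth event, $\{S>1/P\}$. Note that $\theta K_1\le C\log P$, so $K_1\le K_2$.

\emph{Step 5: the swarm stays below the level $\ell$.} We claim that $E_k:=J_k-\ell(|D^k|)\le0$ for $k\le K_1$. This holds for $k=0$. Suppose that it holds for some $k<K_1$. Then $(m^k,D^k)\in\mathcal R$ by \eqref{confine}.

By \eqref{good} and $\theta K_1\le C\log P$, the entries of $|D^k|$ and $|D^{k+1}|$ lie in $[P^{-C},P]$. Also $\|r^k\|\le P\beta^{9/8}$. So \eqref{descent} and the Lipschitz bound on $\ell$ give
\[
E_{k+1}\le E_k-\tfrac\beta2\|g^k\|^2+P^C\beta^{9/8}.
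\]
By Assumption~\ref{ass-bar}(ii) and \eqref{stein}, either $E_k\le-P^{-C}$ or $\|g^k\|\ge P^{-C}$. In both cases $E_{k+1}\le0$, if $C_*$ is large. This proves the claim, and thus $J_{K_1}\le\Lambda_{K_1}\le1/P$.

\emph{Step 6: the accuracy is kept.} Sum \eqref{descent} from $K_1$. By induction on $n\in[K_1,K_2]$,
\[
J_n\le J_{K_1}+S+P^C\beta^3K_2\le2/P+P^C\beta^{1/4}\le3/P ,
\]
and \eqref{confine} keeps $(m^n,D^n)$ in $\mathcal R$ throughout.

For $k\ge K_2$, we have $\|u^k\|\le1$ as long as $(m^k,D^k)\in\mathcal R$. During that time, by \eqref{rec}, the center moves in total at most
\[
2P^2\sum_{k\ge K_2}\rho^k\le96P^2\theta^{-1}\exp(-\beta^{-1/4}/48)\le\beta/2 .
\]
Since $\|m^{K_2}\|\le R_0-1$, the pair never leaves $\mathcal R$, and $\|\bar x^{\star,k}-m^{K_2}\|\le\beta$ for all $k\ge K_2$. Therefore
\[
f(\bar x^{\star,k})\le f(m^{K_2})+P^C\beta^p\le J_{K_2}+\Lambda_{K_2}+P^C\beta^p\le5/P\le\varepsilon .
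\]
As $K_2\le\beta^{-3}$ and $\bar x^{\star,k}\to x_\infty$, the proof is complete.
\end{proof}

\begin{remark}
With $\beta=(\varepsilon\delta/Q)^{C_*}$ and $N=\lceil\beta^{-4}\rceil$, the cost is $O(\beta^{-7})$ function evaluations. The proof does not use the Laplace principle: $\beta$ is small, and a slight bias in the weights accumulates over many reflections. The proof also allows $\tilde f=f$. In Theorem~\ref{th-flow}, by contrast, the smoothing function supplies the curvature bound behind \eqref{lip} and \eqref{euler}.
\end{remark}

\section{Examples}\label{sec6}

We verify the assumptions for three families. In each, $\|x^*\|_\infty\le R$ and $\|x^*\|_1\ge d/R$. Each satisfies $f(x)-f^*\ge c(\|x-x^*\|_1/d)^p$ with $c,p>0$ independent of $d$, which gives Assumption~\ref{ass-cont}(ii).

We use the following criterion twice. Let $R'\ge R$, $c_\mu>0$ and $F=\tilde f(\cdot,\mu)$. Suppose that for $s\in[0,1]$,
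\begin{equation}\label{crit}
|x-x^*|_d=R'\sqrt{s^2+\mu^2}\quad\Longrightarrow\quad\langle\nabla F_s(x),x-x^*\rangle\ge c_\mu .
\end{equation}
The function $|y(t)-x^*|_d^2-R'^2(1-t+\mu^2)$ starts negative, and its derivative at any zero is at most $R'^2-2Bc_\mu$. So $B>R'^2/(2c_\mu)$ gives $|y(1)-x^*|_d\le R'\mu$. By \eqref{modulus}, Assumption~\ref{ass-cont}(i) follows if $c_\mu$ is independent of $d$, and $R'$ is independent of $d$ and $\mu$.

\begin{example}[Convex and star-shaped objectives]
Let $L\ge1$, and let $f$ be convex with $|f(x)-f(x')|\le L|x-x'|_d$ and $f(x)-f^*\ge|x-x^*|_d/L$. The Moreau envelope
\[
F(x)=\min_{x'}\big\{f(x')+|x-x'|_d^2/(2\mu)\big\}
\]
is convex and satisfies $f-L^2\mu/2\le F\le f$. It meets Assumption~\ref{ass-smooth} with $L_\mu=\max(L,1/\mu)$. By convexity,
\[
\langle\nabla F_s(x),x-x^*\rangle\ge F_s(x)-F_s(x^*)\ge|x-x^*|_d/L-Ls-L^2\mu/2 .
\]
Hence \eqref{crit} holds with $R'=\max(R,3L^3)$ and $c_\mu=\mu$.

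Assumption~\ref{ass-bar} holds for a larger, nonconvex class. Let $f$ satisfy its part (i), let $|f(x)-f(x')|\le L\omega(\|x-x'\|)$ with $\omega(t)=t^p+t$, and suppose that for some $\alpha\in(0,1]$,
\[
f(x^*+t(x-x^*))-f^*\le t^\alpha(f(x)-f^*),\qquad0\le t\le1 .
\]
Then $\psi(t)=f_{t\sigma}(x^*+t(x-x^*))-f^*$ satisfies $\psi(t)\le t^\alpha\psi(1)$, so $\psi'(1)\ge\alpha\psi(1)$. This radial differentiation is modeled on \cite{LV}. Since
\[
\psi'(1)=\langle\nabla f_\sigma(x),x-x^*\rangle+\E\big[(\|Z\|^2-d)(f(x+\sigma\odot Z)-f(x))\big],
\]
the Cauchy--Schwarz inequality gives
\[
\langle\nabla f_\sigma(x),x-x^*\rangle\ge\alpha(f_\sigma(x)-f^*)-\sqrt{2d}\,L\omega(\|\sigma\|).
\]
Take $\ell(\sigma)=f^*+M\omega(\|\sigma\|)$ with $M=4\sqrt{2d}\,L/\alpha+f(0)-f^*$. Then $f_\one(0)\le\ell(\one)$. In the band of width $M\omega(\|\sigma\|)/2$ below $\ell(\sigma)$, the inner product is at least $\alpha M\omega(\|\sigma\|)/4$, and $\|x-x^*\|$ is bounded through \eqref{coercive}. So part (ii) holds after enlarging $\nu$ and replacing $Q$ by a polynomial in $Q$, $L$ and $1/\alpha$.
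\end{example}

\begin{example}[A nonsmooth Rastrigin function]
Let
\[
f(x)=\frac1d\sum_{l=1}^dg(x_l-x_l^*),\qquad g(t)=|t|+\tfrac{10}3(1-\cos6\pi t).
\]
Up to rescaling, this is the first test problem of \cite{WB}, with a shifted minimizer and initial standard deviation $3$. The function $g$ is $64$-Lipschitz, and $f$ has exponentially many local minimizers in $x^*+[-1,1]^d$. The smoothing used in \cite{WB} replaces $|t|$ by $\E|t+\mu U|$, with $U$ uniform on $[-1,1]$. It satisfies Assumption~\ref{ass-smooth}.

For $\mu\in[0,1]$, let $g_{s,\mu}$ be the Gaussian convolution of the smoothed $g$, and put $\bar s=\max(s,1)$. This function is even, and for $t\ge0$,
\[
g_{s,\mu}'(t)=\Pp(|sZ+\mu U|\le t)+20\pi\,\e^{-18\pi^2s^2}\sin6\pi t .
\]
The first term is concave and nondecreasing in $t$. At $t=\bar s$ it is at least $\Pp(0\le Z\le2)>0.47$. The second term is nonnegative for $t\le1/6$. For $s\ge1/2$, its modulus is at most
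\[
120\pi^2\bar s\,\e^{-18\pi^2s^2}\min(t/\bar s,1)\le0.1\min(t/\bar s,1).
\]
Hence, for $t\ge0$,
\begin{equation}\label{ras}
g_{s,\mu}'(t)\ge\tfrac13\min(t/\bar s,1)\qquad\text{if }s\ge\tfrac12\text{ or }t\le\tfrac16 .
\end{equation}

Along \eqref{flow}, each $|y_l-x_l^*|$ thus decreases at rate at least $\frac B3\min(|y_l-x_l^*|,1)$ until time $3/4$. For $B$ large, independent of $d$, it is then below any prescribed number in $(0,1/6)$. By \eqref{ras}, it cannot increase afterwards. This proves Assumption~\ref{ass-cont}(i).

For Assumption~\ref{ass-bar}, take $p=1$ and
\[
\ell(\sigma)=f_\sigma(x^*)+h(\sigma)+64R\min\{1,(2\sigma_{\min}-1)_+\},\qquad h(\sigma)=\frac{\min(1,\sigma_{\min})}{300\,d\max(1,\sigma_{\max})}.
\]
Part (i) and the bounds on $\ell$ follow from $g(t)\ge|t|$ and the Lipschitz continuity of $g$. It remains to check the band.

The cosine term is smallest at $0$, so $g_{s,0}(t)-g_{s,0}(0)\ge\int_0^{|t|}\Pp(|sZ|\le u)\,\mathrm du$. The right side is at least $1/(216\bar s)$ when $|t|\ge1/6$. Hence, if $f_\sigma(x)\le\ell(\sigma)$, then either $\sigma_{\min}\ge1/2$ or $\|x-x^*\|_\infty\le1/6$. In both cases, \eqref{ras} applies to every coordinate. If also $f_\sigma(x)\ge\ell(\sigma)-h(\sigma)/2$, then some $|x_l-x_l^*|$ is at least $h(\sigma)/128$, and
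\[
\|\nabla f_\sigma(x)\|\ge\frac{h(\sigma)}{384\,d\max(1,\sigma_{\max})}.
\]
So Assumption~\ref{ass-bar} holds with $Q$ polynomial in $d$ and $R$, and with an absolute $\nu$.
\end{example}

\begin{example}[$\ell_p$ regression with outliers]
Let $0<p<1$ and
\[
f(x)=\frac1n\sum_{j=1}^n|a_j^{\mathrm T}x-b_j|^p,\qquad a_j\in\{\pm d^{-1/2}\}^d .
\]
Here $b_j=a_j^{\mathrm T}x^*$ except for $j$ in a set $O$ with $|O|\le\kappa_0n$, where $b_j$ is arbitrary. This objective is nonseparable and non-Lipschitz. Every point where $d$ linearly independent residuals vanish is a local minimizer. Assume that for all $z\in\R^d$,
\begin{equation}\label{design}
\frac1n\sum_j(a_j^{\mathrm T}z)^2\le2|z|_d^2,\qquad\#\{j:|a_j^{\mathrm T}z|\ge|z|_d/2\}\ge n/8 .
\end{equation}
For independent random signs and $n\ge Cd$, this holds with high probability. The first bound is standard covariance estimation. The second follows from the Paley--Zygmund bound $\Pp(|a_j^{\mathrm T}z|\ge|z|_d/2)\ge3/16$ and the Vapnik--Chervonenkis inequality; see \cite{Ver}. We show that all three assumptions hold when $\kappa_0=\kappa_0(p,R)>0$ is small. In particular, we require $\sqrt{2\kappa_0}\le1/64$.

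By \eqref{design}, at most $n/32$ indices have $|a_j^{\mathrm T}z|>8|z|_d$. So at least $n/16$ indices outside $O$ satisfy $|z|_d/2\le|a_j^{\mathrm T}z|\le8|z|_d$. H\"older's inequality gives
\[
\frac1n\sum_{j\in O}|a_j^{\mathrm T}z|^r\le\sqrt{2\kappa_0}\,|z|_d^r,\qquad0<r\le1 .
\]
Let $\varphi(t)=\E|t+Z|^p$. This function is even and smooth, $\varphi'$ and $\varphi''$ are bounded, and $\varphi'>0$ on $(0,\infty)$. Also, $|\varphi(t)-\varphi(t')|\le|t-t'|^p$ and $\varphi(t)-\varphi(0)\ge|t|^p-2$. With $s=|\sigma|_d$ and $z=(x-x^*)/s$,
\[
f_\sigma(x)=\frac{s^p}n\sum_j\varphi(a_j^{\mathrm T}z-o_j),\qquad o_j=\frac{b_j-a_j^{\mathrm T}x^*}s,
\]
and $o_j=0$ for $j\notin O$. These facts give
\begin{equation}\label{gap}
\tfrac1{64}|z|_d^p-\tfrac18\ \le\ s^{-p}\big(f_\sigma(x)-f_\sigma(x^*)\big)\ \le\ \sqrt2\,|z|_d^p .
\end{equation}
Multiplying by $s^p$ and letting $\sigma\to0$, we get $f(x)-f(x^*)\ge|x-x^*|_d^p/64$. So $x^*$ is the unique global minimizer, and Assumption~\ref{ass-bar}(i) holds. The same facts show that, for $1/2\le|z|_d^p\le136R$ and $\kappa_0$ small,
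\begin{equation}\label{inner}
s^{-p}\langle\nabla f_\sigma(x),x-x^*\rangle\ge\frac1{16}\min_{|z|_d/2\le t\le8|z|_d}t\varphi'(t)-\sqrt{2\kappa_0}\,\|\varphi'\|_\infty|z|_d\ge c(p,R)>0 .
\end{equation}

Use the smoothing $\tilde f(\cdot,\mu)=f_\mu$, which replaces $|t|^p$ by $\mu^p\varphi(t/\mu)$. By \eqref{design}, it satisfies Assumption~\ref{ass-smooth} with $q=1-p$. Here $F_s=f_{\sqrt{s^2+\mu^2}}$, so \eqref{inner} gives \eqref{crit} with $R'=R$ and $c_\mu=c(p,R)\mu^p$.

For Assumption~\ref{ass-bar}(ii), take $\ell(\sigma)=f_\sigma(x^*)+2Rs^p$. This is a function of $s=|\sigma|_d$. It is at most $f^*+(1+2R)s^p$, and its derivative has modulus at most $(2R+\sqrt2)s^{p-1}$. By \eqref{gap}, $f_\one(0)\le\ell(\one)$. Again by \eqref{gap}, the band of width $Rs^p$ below $\ell(\sigma)$ lies in the range where \eqref{inner} holds. Dividing \eqref{inner} by $\|x-x^*\|=s\sqrt d\,|z|_d$ gives the gradient bound, with $Q$ polynomial in $d$ for fixed $p$ and $R$. No constant depends on the size of the outliers.
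\end{example}

\section{Conclusions}\label{sec7}

On problems solvable by Gaussian continuation, the SICBO algorithm needs $\exp(\Theta((2-\gamma)^2d))$ particles, up to a factor polynomial in $d/(2-\gamma)$. No choice of temperature, smoothing or admissible common noise improves the order of this exponent. Taking $\gamma$ close to $2$, which the consensus condition already permits, gives global optimality at polynomial cost for classes of nonsmooth, nonconvex and non-Lipschitz problems.

The upper bounds use Gaussian initial data and a landscape condition, and their polynomial exponents are not optimized. The sharp exponent is attained with $\zeta=0$, while the estimate for general $\zeta$ needs a smaller value of $2-\gamma$. We leave open whether the sharp exponent is attained at every admissible noise level.

\end{document}
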